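# The Maximum Accuracy of Malware Detection Metrics Without Ground Truth: Independent Detectors with File-Dependent Errors

Claude

*Autonomous unpublished manuscript*

***Abstract*—When ground truth is missing, malware detection metrics are usually computed from the vote of $n$ detectors. We determine the best possible accuracy when every detector may have a different error probability on every file. We assume that the labels are independent, and that the detectors' average flagging probability is at least $\alpha$ on each malicious file and at most $\beta$ on each benign file, for known $0<\beta<\alpha<1$. The worst-case error exponent of voting is then the Chernoff information $C$, which is optimal for labeling individual files. Nevertheless, the fraction of malicious files can be measured with exponentially smaller error. Given enough files (exponentially many in $n$, hence polynomially many in the inverse error), its minimax error is $e^{-nE}$ up to a factor $O(n^{5/2})$, where $E$ is the value of an explicit obstacle problem in the plane. The same holds for each detector's error probabilities and predictive values when their denominators are at least $1/4$. Always $E>C$, and $E/C\to\Gamma(1/4)^4/(2\pi^3)=2.786\ldots$ as the gap $\alpha-\beta$ closes around a fixed midpoint. The gain depends on independence: if one unknown detector per file may be slightly influenced by the others, voting has the optimal exponent.**

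## I. Introduction

A detector is evaluated by comparing its labels with the truth, but the truth about millions of files is rarely available. The usual substitute is a vote among many detectors. Every error in that vote becomes a bias in the measured metrics, and collecting more files does not remove it.

Du, Sun, Chen, Cho, and Xu [1] cast this as a statistical estimation problem and set the goal of reaching the maximum possible accuracy. They computed the bias of five vote-based estimators and proposed corrections. Like Kantchelian *et al.* [2], they used the model of Dawid and Skene [3], which makes two assumptions: (i) a detector has one error probability for all malicious files and one for all benign files; and (ii) the labels are independent. Weakening or removing these assumptions is the first open problem in [1].

Assumption (i) is doubtful, because a detector may always catch one malware family and always miss another. Yet it is what determines the parameters from the data. Another line of work allows difficulty to vary between items, but requires all labels of an item to be identically distributed [5]–[7]. This excludes a panel of different products.

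We ask what remains when the error probabilities vary freely over both files and detectors. Can the bias of voting still be corrected, and by how much?

### A. Key Contribution

We keep independence and require the detectors to separate the two classes *on average*, at known levels $\alpha>\beta$. An individual detector may be wrong with certainty on any particular file.

1) We determine the minimax error for the fraction of malicious files up to a factor $O(n^{5/2})$, for every $n$ and sufficiently many files (Theorem 1). A linear program gives the estimator. The result extends to the other four metrics of [1] when their denominators are at least $1/4$ (Theorem 3).

2) We show that the optimal exponent strictly exceeds that of voting for all $0<\beta<\alpha<1$. As the gap closes, their ratio tends to $2.786\ldots$ (Theorem 2). In this limit, a panel whose vote has error $\varepsilon$ supports measurement with error $\varepsilon^{2.786\ldots+o(1)}$.

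3) We show that the gain disappears under even slight sequential dependence, where voting has the optimal exponent (Theorem 4).

Section II states the problem. Section III presents the estimator and its accuracy, and Section IV applies it to the detector metrics. Sections V–VII contain the discussion, related work, and conclusion. Proofs are in the Appendix.

*Notations:*

- $m,n$: the numbers of files and detectors
- $a_i\in\{0,1\}$: the unknown true label of file $i$, where 1 means malicious
- $X_{ij}$: the label given to file $i$ by detector $j$
- $p_{ij}=\Pr(X_{ij}=1)$ and $S_i=\sum_jX_{ij}$
- $\pi_1=m^{-1}\sum_ia_i$: the fraction of malicious files
- $I$: the indicator function
- $x_+=\max(x,0)$

## II. Problem Statement and a Generic Characterization

### A. Problem Statement

*Assumption 1 (Independence):* The $X_{ij}$ are mutually independent.

*Assumption 2 (Separation on Average):* For known $0<\beta<\alpha<1$,

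$$\frac1n\sum_jp_{ij}\ge\alpha\ \text{ if }a_i=1,\qquad \frac1n\sum_jp_{ij}\le\beta\ \text{ if }a_i=0.\tag{1}$$

Nothing else is assumed about the $mn$ probabilities. For $\alpha=1-\beta$, Eq. (1) is the average-competence condition of the generalized Condorcet jury theorem [8]. We call a pair $(a,p)\in\{0,1\}\times[0,1]^n$ satisfying Eq. (1) a *file type*.

*Definition 1 (Minimax Error):*

$$R(m,n)=\inf_{\hat\pi_1}\ \sup\ \mathbb E|\hat\pi_1-\pi_1|.$$

The infimum is over all functions of the matrix $(X_{ij})$. The supremum is over all assignments of types to the $m$ files.

*Remark 1:* Our upper bounds also apply when the types are random, by conditioning on them. They therefore allow correlation between detectors that is caused by hidden properties of the files, provided both assumptions hold conditionally.

### B. A Generic Characterization of Voting

Let $\theta_*\in(\beta,\alpha)$ equalize the two Bernoulli Kullback–Leibler divergences, and put

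$$C=\mathrm{KL}(\theta_*\|\alpha)=\mathrm{KL}(\theta_*\|\beta).$$

The voted label is $Y_i=I(S_i\ge\theta_*n)$, and the *naïve estimator* is $\tilde\pi_1=m^{-1}\sum_iY_i$. For $\alpha=1-\beta$, this is the majority-vote estimator of [1].

Let $P_t$ be the law of $n$ independent Bernoulli$(t)$ labels. By Chernoff's theorem [9],

$$\omega_n:=\sum_{x\in\{0,1\}^n}\min\{P_\alpha(x),P_\beta(x)\}=e^{-n(C+o(1))}.$$

*Proposition 1: Under Assumptions 1 and 2, the following hold.*

1) *The naïve estimator has error at most $e^{-nC}$.*
2) *Every labeling procedure mislabels an expected fraction of at least $\omega_n/2$ of the files in the worst case. Every estimator that averages a fixed $[0,1]$-valued function of each file's labels has worst-case error at least $\omega_n/2$.*
3) *$R(m,n)\ge\frac14\min\{\omega_n,1/m\}$.*

*Insight 1: Improving the exponent of voting requires exponentially many files. It cannot be done by averaging better hard or soft labels from a fixed rule.*

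## III. Estimators for File-Dependent Error Probabilities

### A. Methodology

- Step 1: Replace the voted label by a real-valued score that minimizes the worst-case error.
- Step 2: Express that error as an extremal problem for generating functions.
- Step 3: Compare the resulting exponent with $C$.

### B. Designing the Estimator

For $\epsilon\ge0$, define

$$\rho(\epsilon)=\inf_{h:\{0,\ldots,n\}\to\mathbb R}\Big\{\max_{(a,p)}|\mathbb E_ph(S)-a|+\epsilon\|h\|_\infty\Big\},\tag{2}$$

where the maximum is over file types. Let $h$ be a minimizer for $\epsilon=m^{-1/2}$, and put

$$\hat\pi_1=\frac1m\sum_ih(S_i).\tag{3}$$

The two terms in Eq. (2) bound the bias and the standard deviation. Hence $\mathbb E|\hat\pi_1-\pi_1|\le\rho(m^{-1/2})$.

*Remark 2:* Eq. (2) is a linear program with $O(n^2)$ constraints. Since $\mathbb E_ph(S)$ is affine in each $p_j$, it suffices to consider 0–1 vectors and vectors with equality in Eq. (1). For a fixed sum, Hoeffding [10] showed that the extrema are attained by vectors taking at most one value other than 0 and 1.

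### C. Investigating the Accuracy of the Estimator

The count $S$ has generating function $F_p(\zeta)=\prod_j(1-p_j+p_j\zeta)$. For $\zeta\in\mathbb C$, define

$$\varphi_1(\zeta)=\sup_{\mathbb EP\ge\alpha}\mathbb E\ln|1-P+P\zeta|,\qquad \varphi_0(\zeta)=\sup_{\mathbb EP\le\beta}\mathbb E\ln|1-P+P\zeta|,$$

where $P$ ranges over finitely supported random variables in $[0,1]$. Every type $(a,p)$ satisfies $|F_p|\le e^{n\varphi_a}$.

*Definition 2 (Measurement Exponent):* With $\varphi=\min(\varphi_0,\varphi_1)$, let

$$E=-\sup\{u(1):\ u\text{ is subharmonic on }\mathbb C,\ u\le\varphi\}.\tag{4}$$

For $\eta\ge0$, define $E_\eta\le E$ in the same way, with $\varphi$ replaced by

$$\varphi^\eta(\zeta)=\max\{\varphi(\zeta),\ \theta_*\ln|\zeta|-\eta\}.$$

Eq. (4) is an obstacle problem of weighted potential theory [13]. It depends only on $\alpha$ and $\beta$.

*Theorem 1: Suppose Assumptions 1 and 2 hold with $0<\tau\le\beta<\alpha\le1-\tau$. There is $c>0$, depending only on $\tau$, such that for all $m,n\ge1$,*

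$$c\,n^{-5/2}e^{-nE}\ \le\ R(m,n)\ \le\ 3e^{-nE_\eta},\qquad \eta=\frac{\ln m}{2n}.$$

*The estimator (3) achieves the upper bound. If $m\ge(2/\tau)^{2n}$, then $E_\eta=E$.*

The main step in the lower bound is a converse to the inequality $|F_p|\le e^{n\varphi_a}$. It turns a pointwise bound on a polynomial into populations of files.

*Lemma 1: Let $a\in\{0,1\}$. Every polynomial $Q$ of degree at most $n$ with $|Q|\le e^{n\varphi_a}$ on $\mathbb C$ is a linear combination of generating functions of types with label $a$. The absolute values of the coefficients sum to at most $Kn^{3/2}$, where $K$ is an absolute constant.*

### D. Comparing the Exponent With That of Voting

Put

$$\kappa=\frac{\Gamma(1/4)^4}{4\pi^3}=1.3932\ldots$$

*Theorem 2:*

1) *For all $0<\beta<\alpha<1$ and $\eta>C$, we have $E\ge E_\eta>C$.*
2) *Fix $\theta\in(0,1)$, and let $\alpha=\theta+d$ and $\beta=\theta-d$. Then*
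$$\lim_{d\to0}\frac EC=2\kappa=2.7864\ldots$$
3) *In the setting of part 2, for every $\delta>0$ there are $d_0,B>0$, depending only on $\theta$ and $\delta$, such that*
$$R(m,n)\le3e^{-(2\kappa-\delta)nC}$$
*for all $d\le d_0$, all $n$, and all $m\ge e^{BnC}$.*

By part 1, the estimator improves the exponent as soon as $m^{-1/2}$ is exponentially smaller than the error of voting. Part 3 shows that nearly the full gain needs only polynomially many files in the inverse error, with a degree that does not grow as the gap closes.

*Insight 2: With independent detectors and enough files, a population can be measured exponentially more accurately than its files can be labeled. No model of file difficulty is needed.*

## IV. Application to the Detector Metrics

Put $T_j=m^{-1}\sum_ia_ip_{ij}$ and $D_j=m^{-1}\sum_ip_{ij}$. For a uniformly chosen file, the false positive probability, false negative probability, and two predictive values of detector $j$ are

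$$p_{+j}=\frac{D_j-T_j}{1-\pi_1},\quad p_{-j}=\frac{\pi_1-T_j}{\pi_1},\quad q_{+j}=\frac{T_j}{D_j},\quad q_{-j}=\frac{1-D_j-\pi_1+T_j}{1-D_j}.\tag{5}$$

These agree with the metrics of [1] in its model.

To estimate them, leave detector $j$ out. The other $n-1$ detectors satisfy Eq. (1) with

$$\alpha'=\frac{\alpha n-1}{n-1},\qquad\beta'=\frac{\beta n}{n-1}.$$

Let $h'$ be their optimal score, and put

$$\hat T_j=\frac1m\sum_iX_{ij}h'(S_i-X_{ij}),\qquad \hat D_j=\frac1m\sum_iX_{ij}.$$

For a ratio $N/M$ in Eq. (5), form plug-in estimates $\hat N,\hat M$. Report an $r\in[0,1]$ that minimizes $|\hat N-r\hat M|$.

*Theorem 3: Fix $\alpha,\beta$ and a detector $j$. Suppose Assumptions 1 and 2 hold, and restrict to populations with $\pi_1,D_j\in[1/4,3/4]$. Let $\tau=\min(\beta,1-\alpha)$. For all sufficiently large $n$ and all $m\ge(2/\tau)^{2n}$, the minimax error of each metric in Eq. (5) lies between $cn^{-5/2}e^{-nE}$ and $Ke^{-nE}$, where $c,K>0$ depend only on $\alpha,\beta$. The estimators above achieve the upper bound.*

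## V. Discussion

### A. Real-World Implications

As the target error $\varepsilon$ tends to zero, voting needs $(1+o(1))\ln(1/\varepsilon)/C$ detectors. With enough files, the necessary and sufficient number is $(1+o(1))\ln(1/\varepsilon)/E$. For a narrow gap, this is about 36% as many.

Identical detectors would allow much more. If $\alpha=1-\beta=1/2+d$ and $p_{ij}$ does not depend on $j$, the problem with unlimited files is polynomial approximation of a step on two intervals. Its exponent is $\frac12\ln(\alpha/\beta)\sim2d$ [14, Theorem 1], whereas $E\sim4\kappa d^2$. Differences between detectors therefore change the order of the attainable exponent.

### B. Further Comparison With [1]

The adjusted estimator of [1] is $(\tilde\pi_1-\tilde p_{01})/(\tilde p_{11}-\tilde p_{01})$. Here $\tilde p_{a1}$ is the probability of a malicious vote given label $a$, computed from the detectors' error rates against the vote.

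This adjustment does not improve the worst-case exponent in our model. Take $\alpha=1-\beta$. Let half of the files be benign with $p_{ij}=0$, a quarter malicious with $p_{ij}=1$, and a quarter malicious with $p_{ij}=\alpha$. Write $e_n=P_\alpha(S<n/2)=e^{-n(C+o(1))}$, and let $m\to\infty$.

The naïve bias is $-e_n/4$. The estimated false positive and false negative rates are $O(e_n)$ and $\beta/2+o(1)$. Thus $\tilde p_{01}$ and $1-\tilde p_{11}$ are both $o(e_n)$, and the adjusted bias remains $-(1+o(1))e_n/4$.

### C. Is the Gain Sensitive to Independence?

Vendors can influence one another [15]. In the *sequential model*, files remain independent, but $p_{ij}$ is the probability that $X_{ij}=1$ given $X_{i1},\ldots,X_{i,j-1}$. Eq. (1) is required to hold almost surely.

*Theorem 4: In the sequential model, the naïve estimator has error at most $e^{-nC}$. Conversely, let $0<\delta\le\min(\beta,1-\alpha)$. For every $m$, every estimator of $\pi_1$ has worst-case error at least $\delta\omega_n/(5n)$. This holds even if only one detector per file depends on earlier labels, and its conditional probability varies by at most $\delta$.*

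*Insight 3: Independence does not change the optimal exponent for labeling. For measuring $\pi_1$ with enough files, it raises the exponent from $C$ to $E$.*

### D. Limitations

First, the estimator needs valid values of $\alpha$ and $\beta$, and files violating Eq. (1) can receive large scores. Second, the lower bounds are worst-case statements, so particular datasets may be easier. Third, we give a closed form for $E$ only in the narrow-gap limit, and we do not claim that $E_\eta$ is optimal for intermediate $m$. We report no experiments.

## VI. Related Work

Under the Dawid–Skene model, spectral methods estimate detector accuracies consistently [4], and Gao *et al.* [16] determine the optimal exponent for labeling. Shah *et al.* [17] study labeling with item-dependent probabilities that obey common orderings of workers and items. We impose no ordering and estimate population metrics. Chen *et al.* [19] bound prevalence under arbitrary dependence by using externally calibrated scores.

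The closest statistical results concern binomial mixtures. Tian *et al.* [5] and Vinayak *et al.* [6] estimate the mixing distribution. Lin *et al.* [7] obtain minimax rates for the mass above a threshold, and Lee and Valiant [18] estimate that mass adaptively under a known gap. These works use identically distributed labels within each item.

The duality behind Eq. (2) follows Donoho and Liu [11] and Polyanskiy and Wu [12]. Complex analysis has been applied to such programs in population recovery [20]. Our proof of Lemma 1 uses classical Abel interpolation and the curve of Szegő [23].

The narrow-gap limit resembles the problem of controlling the heat equation in a short time, with the unknown variance of $S$ playing the role of time. Lissy [21] showed that the Gaussian exponent is not optimal there. Dardé and Ervedoza [22] used a Phragmén–Lindelöf argument to obtain an upper bound with constant approximately $0.6966$, which agrees numerically with $\kappa/2$. We claim no novelty for the constant in that continuous setting, and we use neither result.

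## VII. Conclusion

For independent detectors that separate the classes on average at known levels, we determined the best error exponent attainable with enough files. It strictly exceeds the exponent of voting, and it falls back to that exponent under sequential dependence. Open problems include (i) the exact exponent for intermediate numbers of files and (ii) adaptation to unknown $\alpha$ and $\beta$.

## Appendix: Proofs of the Theorems

Unless stated otherwise, $K$ and $c$ are positive constants depending only on $\tau$, and may change between occurrences.

### A. Two Preliminary Lemmas

Replacing $P$ by $1-P$ gives the symmetry

$$\varphi_1(\zeta;\alpha)=\ln|\zeta|+\varphi_0(1/\zeta;1-\alpha).\tag{6}$$

*Lemma 2: For $\alpha,\beta\in[\tau,1-\tau]$:*

1) *$\varphi=\varphi_1$ on $|\zeta|\le1$, and $\varphi=\varphi_0$ on $|\zeta|\ge1$.*
2) *$-\ln(2/\tau)\le\varphi_a(\zeta)-\ln\max(1,|\zeta|)\le0$.*
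3) *Each $\varphi_a$ is $K$-Lipschitz in its parameter $\alpha$ or $\beta$, uniformly in $\zeta$. Hence $E$ is Lipschitz in $(\alpha,\beta)$.*
4) *Each $\varphi_a$ is $K$-Lipschitz in $\zeta$ on $|\zeta|\le2$.*

*Proof:* The upper bound in part 2 follows from $|1-p+p\zeta|\le\max(1,|\zeta|)$. The choices $P=0$ and $P=1$ give $\varphi_0\ge0$ and $\varphi_1\ge\ln|\zeta|$. This proves part 1. For the lower bound on $\varphi_1$, take $P=1$ if $|\zeta|\ge\tau/2$ and $P=\alpha$ otherwise. Eq. (6) gives the bound for $\varphi_0$.

Mixing the laws of $P$ shows that $\varphi_a$ is concave in its parameter. Part 2, applied with $\tau/2$, bounds its oscillation on $[\tau/2,1-\tau/2]$. Its slopes on $[\tau,1-\tau]$ are therefore bounded. Adding a constant preserves subharmonicity, so part 3 follows.

For part 4, fix $|\zeta|\le2$. Let $\ell$ be a supporting line at $\beta$ of the nondecreasing concave function $t\mapsto\varphi_0(\zeta;t)$. For $p\in[0,1]$ we have $\ln|1-p+p\zeta|\le\ell(p)$ and $\ell(p)\ge-K$. Hence

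$$\ln|1-p+p\zeta'|\le\ell(p)+e^K|\zeta'-\zeta|.$$

Taking expectations gives $\varphi_0(\zeta')\le\varphi_0(\zeta)+e^K|\zeta'-\zeta|$. The same argument, with a nonincreasing line, applies to $\varphi_1$. ∎

*Lemma 3: Consider a compact family of pairs $(a,P)$, where $a\in\{0,1\}$ and $P$ is a law on a finite set. Define $\rho(\epsilon)$ as in Eq. (2), with $h$ a function on that set. Then*

$$\rho(\epsilon)=\max\Big\{\int a\,d\mu:\ \|\mu\|_1\le1,\ \Big\|\int P\,d\mu\Big\|_1\le\epsilon\Big\},\tag{7}$$

*where $\mu$ ranges over finitely supported signed measures. There are two priors with the same observation law whose means of $a$ differ by at least $2\rho(0)$. For every $m$, the minimax error for $\pi_1$ is at least $\rho(0)$.*

*Proof:* The expression minimized in Eq. (2) equals

$$\max_{\|\mu\|_1\le1}\Big\{\int a\,d\mu-\Big\langle h,\int P\,d\mu\Big\rangle+\epsilon\|h\|_\infty\Big\}.$$

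The vector $\int(a,P)\,d\mu$ ranges over a compact convex set in finite dimension. The minimax theorem therefore lets us minimize over $h$ first. The last two terms have infimum 0 if $\|\int P\,d\mu\|_1\le\epsilon$, and $-\infty$ otherwise. This proves Eq. (7).

Suppose $\rho(0)>0$, and take a maximizer for $\epsilon=0$. It has total mass zero, so its positive and negative parts have equal mass at most $1/2$. Normalizing them gives the two priors.

Draw the $m$ types independently from either prior. An estimator has the same law in both cases, while $\mathbb E\pi_1$ differs by at least $2\rho(0)$. One of the two expected errors is therefore at least $\rho(0)$. ∎

For Theorems 1 and 3, we apply Lemma 3 to the law of $S$ and then permute each file's vector $p$ uniformly at random. The law of its full label vector is then determined by the law of $S$. In particular, $R(m,n)\ge\rho(0)$.

### B. Proof of Lemma 1

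By Eq. (6), applied to $\zeta^nQ(1/\zeta)$, it suffices to treat $a=0$.

*Step 1: An inequality on the Szegő curve.* Let

$$\Sigma=\{T:\ |Te^{1-T}|=1,\ |T|\le1\}.$$

This is a rectifiable Jordan curve surrounding 0 [23]. We claim that

$$|1+\lambda(1/T-1)|\le|T|^{-\lambda}\qquad(T\in\Sigma,\ \lambda\ge0).\tag{8}$$

Put $t=\operatorname{Re}(1-T)=-\ln|T|\ge0$ and $\nu=1-\lambda\le1$. The function

$$g(x)=\frac{e^{-x}-1+x}{x^2}=\int_0^1(1-s)e^{-sx}\,ds$$

is decreasing on $\mathbb R$. From $|T|^2=e^{-2t}$ we get $|1-T|^2=4t^2g(2t)$. Therefore

$$|1-\nu(1-T)|^2=1-2\nu t+4\nu^2t^2g(2t)\le1-2\nu t+4\nu^2t^2g(2\nu t)=|T|^{2\nu}.$$

Dividing by $|T|^2$ proves Eq. (8).

*Step 2: A basis and its dual.* Put $b=\beta n$, $x=b(\zeta-1)$, and $q(x)=Q(\zeta)$. Let $f_0=1$ and $f_N(x)=(1+x/N)^N$ for $1\le N\le n$. For $N\ge b$, this is the generating function of the benign type with $N$ entries equal to $b/N$ and all other entries zero.

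Write $q=\sum_{N=0}^nc_Nf_N$. For $N\ge1$,

$$c_N=\frac{N^N}{N!}\big(q^{(N)}(-N)-q^{(N+1)}(-N)\big).\tag{9}$$

To check this, take $q=f_M$. The right side is 0 for $M<N$ and 1 for $M=N$. For $M>N$, both derivatives equal $\frac{M!}{(M-N)!}M^{-M}(M-N)^{M-N}$, so it is again 0.

*Step 3: Bounding the coefficients.* In the variable $y=1+x/N$, Cauchy's formula turns Eq. (9) into

$$c_N=\frac1{2\pi i}\oint q\,y^{-N}\Big(1-\frac{N+1}{Ny}\Big)\frac{dy}y.$$

Integrate counterclockwise over the curve $\{1/T:T\in\Sigma\}$. On this curve, $\zeta-1=(N/b)(1/T-1)$. Eq. (8), with $\lambda=pN/b$, gives

$$\ln|1-p+p\zeta|\le\frac{pN}{b}\ln|y|\qquad(0\le p\le1).$$

Since $|y|\ge1$, it follows that $n\varphi_0(\zeta)\le N\ln|y|$. Thus $|qy^{-N}|\le1$ on the contour, and

$$|c_N|\le K_0:=\frac3{2\pi}\oint_\Sigma\frac{|dT|}{|T|}.$$

*Step 4: The remainder.* The polynomial $Q-\sum_{N\ge b}c_Nf_N$ has degree less than $b$. Its modulus on $|\zeta|=1$ is at most $1+K_0n$. By Parseval's identity, the absolute values of its coefficients in $\zeta$ sum to at most $\sqrt n(1+K_0n)$. Each monomial $\zeta^k$ with $k<b$ is the generating function of a deterministic benign type. ∎

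### C. Proof of Theorem 1

*Upper bound.* Put $\epsilon=m^{-1/2}=e^{-n\eta}$, and take a maximizer $\mu$ in Eq. (7). Let $Q_a$ be the integral of $F_p$ against $\mu$ over types with label $a$. Then $|Q_a|\le e^{n\varphi_a}$ and $Q_1(1)=\rho(\epsilon)$. The absolute values of the coefficients of $Q_0+Q_1$ sum to at most $\epsilon$.

Write $Q_0+Q_1=V_0+V_1$, where $V_1$ contains the monomials of degree at least $\theta_*n$. Put

$$Q=Q_1-V_1=V_0-Q_0.$$

Use the first expression on $|\zeta|\le1$ and the second on $|\zeta|\ge1$. Lemma 2 gives

$$|Q(\zeta)|\le e^{n\varphi(\zeta)}+\epsilon|\zeta|^{\theta_*n}\le2e^{n\varphi^\eta(\zeta)}.$$

Since $n^{-1}\ln|Q/2|$ is subharmonic unless $Q=0$, we have $|Q(1)|\le2e^{-nE_\eta}$. Also $E_\eta\le\eta$, because $\theta_*\ln|\zeta|-\eta$ is subharmonic. Hence

$$\rho(\epsilon)\le|Q(1)|+\epsilon\le3e^{-nE_\eta}.$$

If $\eta\ge\ln(2/\tau)$, Lemma 2 gives $\varphi^\eta=\varphi$, so $E_\eta=E$.

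*Lower bound.* We use the following case of the Ohsawa–Takegoshi theorem [24]. If $v$ is subharmonic on $\mathbb C$ and $v(1)>-\infty$, there is an entire function $Q$ with $Q(1)=e^{v(1)}$ and

$$\int_{\mathbb C}|Q|^2e^{-2v}(1+|\zeta|^2)^{-2}\,dA\le K,\tag{10}$$

where $K$ is absolute and $dA$ is area measure.

Take $v=nu$, where $u\le\varphi$ is subharmonic and $u(1)\ge-E-1/n$. Eq. (10) then also holds with $n\varphi$ in place of $v$. Since $\varphi\le\ln\max(1,|\zeta|)$, integrability forces $Q$ to be a polynomial of degree at most $n$.

Apply the mean value inequality to $|Q|^2$ on discs of radius $1/n$. By part 4 of Lemma 2,

$$|Q(\zeta)|\le Kne^{n\varphi(\zeta)}\qquad(|\zeta|\le1).$$

The measure $(1+|\zeta|^2)^{-2}dA$ is invariant under inversion. By Eq. (6), the same argument applied to $\zeta^nQ(1/\zeta)$ proves this bound for $|\zeta|\ge1$.

Lemma 1 now expands $Q$ both over malicious types and over benign types, with total absolute weight at most $Kn^{5/2}$ in each expansion. In each, the weights sum to $Q(1)$.

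Let $h$ have worst-case bias $\xi$, and define a linear functional by $\mathcal L(\zeta^s)=h(s)$. Since $\mathcal L(F_p)=\mathbb E_ph(S)$, the two expansions give

$$|\mathcal L(Q)-Q(1)|\le Kn^{5/2}\xi,\qquad|\mathcal L(Q)|\le Kn^{5/2}\xi.$$

As $Q(1)\ge e^{-nE-1}$, we obtain $\rho(0)\ge cn^{-5/2}e^{-nE}$. Lemma 3 completes the proof. ∎

### D. The Limiting Obstacle Problem

*Lemma 4: Let $\psi(z)=\frac12(\operatorname{Re}z^2)_+-|\operatorname{Re}z|$.*

1) *Every subharmonic $U\le\psi$ on $\mathbb C$ satisfies $U(0)\le-\kappa$.*
2) *For every $\epsilon>0$ there is a continuous subharmonic $U$ with $U(0)=-(1+8\epsilon)\kappa$ and $U(z)\le\psi(z)-\Omega(|z|)$, where $\Omega\ge0$ and $\Omega(t)/t\to\infty$ as $t\to\infty$.*

*Proof:* For $r\ge0$, let

$$G_r(z)=\big|\operatorname{Re}\sqrt{z^4+r^4}\big|=\Big(\frac{|z^4+r^4|+\operatorname{Re}z^4+r^4}{2}\Big)^{1/2}.$$

This function is continuous and nonnegative. It vanishes on the four rays where $z^4\in(-\infty,-r^4]$ and is harmonic elsewhere, so it is subharmonic. The triangle inequality gives

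$$|\operatorname{Re}z^2|=G_0\le G_r\le G_0+r^2.\tag{11}$$

The last inequality is strict if $z\ne0$ and $r>0$. Also $G_r-r^2=O(|z|^4/r^2)$ for $r\ge2|z|$, so the integrals below converge locally uniformly.

Put $r_*=\Gamma(1/4)^2/\pi^{3/2}$, so that $\kappa=r_*^2/4$. We claim that

$$\int_0^\infty(G_0+r^2-G_r)\frac{dr}{r^2}=\frac4{r_*}\max(|\operatorname{Re}z|,|\operatorname{Im}z|).\tag{12}$$

In the sector $|\arg z|<\pi/4$, the left side is the real part of

$$\int_0^\infty\big(z^2+r^2-\sqrt{z^4+r^4}\big)\frac{dr}{r^2}.$$

This function is holomorphic and homogeneous of degree one, so it equals $c_1z$ for a real $c_1$. Letting $z\to e^{i\pi/4}$ gives

$$\frac{c_1}{\sqrt2}=1+\int_1^\infty\big(1-\sqrt{1-r^{-4}}\big)\,dr=\frac12\int_0^1\frac{t^{-1/4}}{\sqrt{1-t}}\,dt=\frac{2\sqrt2\,\pi^{3/2}}{\Gamma(1/4)^2}.$$

Thus $c_1=4/r_*$. Invariance under $z\mapsto iz$ proves Eq. (12).

Define

$$H(z)=\frac14\operatorname{Re}z^2-\kappa+\frac{r_*}4\int_{r_*}^\infty(G_r-r^2)\frac{dr}{r^2}.$$

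Then $H$ is subharmonic and $H(0)=-\kappa$. It is harmonic outside $Z=\{z:z^4\in(-\infty,-r_*^4]\}$. By Eq. (12),

$$H(z)=\frac12(\operatorname{Re}z^2)_+-\max(|\operatorname{Re}z|,|\operatorname{Im}z|)-\frac{r_*}4\int_0^{r_*}(G_r-G_0)\frac{dr}{r^2}.$$

Hence $H=\psi$ on $Z$. By Eq. (11), $0\le\psi-H\le|z|+\kappa$ everywhere.

*Part 1.* Outside $Z$, the principal branch defines a harmonic function

$$J(z)=\operatorname{Re}(z^4+r_*^4)^{3/8}\ge\cos(3\pi/8)\,|z^4+r_*^4|^{3/8}.$$

For $\delta>0$, the function $U-H-\delta J$ is subharmonic there. Its upper limits on $Z$ are nonpositive, and it tends to $-\infty$ at infinity. It is therefore nonpositive. Evaluate it at 0 and let $\delta\to0$.

*Part 2.* Define

$$\begin{aligned}W(z)&=2\operatorname{Re}z^2+\int_1^\infty(G_r-r^2)\,r^{-3/2}\,dr\\&=4(\operatorname{Re}z^2)_+-\int_1^\infty(G_0+r^2-G_r)\,r^{-3/2}\,dr.\end{aligned}$$

The first line shows that $W$ is subharmonic and $W(0)=0$. The last integrand is nonnegative. Strictness in Eq. (11), homogeneity, and compactness give $G_0+r^2-G_r\ge c|z|^2$ for $|z|/2\le r\le|z|$. The last integral is therefore at least $c|z|^{3/2}$ when $|z|\ge2$.

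With $L=1+8\epsilon$, the function $U(z)=L\,(H+\epsilon W)(z/L)$ has the required properties. ∎

### E. Proof of Theorem 2

*Part 1.* The functions $r^{-\theta_*}(1-\alpha+\alpha r)$ and $r^{-\theta_*}(1-\beta+\beta r)$ both have minimum $e^{-C}$. Their minimizers satisfy $r_1<1<r_2$, respectively.

Put $L(\zeta)=\theta_*\ln|\zeta|-C$. The triangle inequality and Jensen's inequality give $\varphi\le L$ on the circles of radii $r_1$ and $r_2$. Since $\eta>C$, also $\varphi^\eta\le L$ there.

Let $\ell$ be the tangent line to $p\mapsto\ln(1-p+pr_1)$ at $\alpha$. On the arc $|\zeta|=r_1$, $\operatorname{Re}\zeta\le0$,

$$\ln|1-p+p\zeta|\le\ln(1-p+pr_1)\le\ell(p).$$

The first inequality is strict unless $p\in\{0,1\}$, and the second is strict unless $p=\alpha$. By compactness, the two ends differ by at least a positive constant. Since $\ell$ is decreasing, $\varphi^\eta\le L-c'$ on the arc, for some $c'>0$ depending on $\alpha,\beta,\eta$.

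Let $\varpi>0$ be the harmonic measure of this arc at 1 in the annulus $r_1<|\zeta|<r_2$. Every subharmonic $u\le\varphi^\eta$ satisfies $u(1)\le-C-c'\varpi$. Thus $E_\eta>C$.

*Parts 2 and 3: lower bound on the exponent.* From now on, constants may depend on $\theta$. Put $\sigma^2=\theta(1-\theta)$, so that $C\sim d^2/(2\sigma^2)$. Uniformly for $p\in[0,1]$ and complex $|s|\le1$,

$$k(p,s):=\log(1-p+pe^s)-ps=\tfrac12p(1-p)s^2+O(|s|^3),\qquad\partial_pk=O(|s|^2).\tag{13}$$

Suppose $\operatorname{Re}s\le0$ and $\mathbb EP=\theta+t$ with $t\ge d$. We have $\mathbb EP(1-P)\le\sigma^2+t$ and $(\operatorname{Re}s^2)_+\le|s||\operatorname{Re}s|$. Hence

$$\mathbb E\ln|1-P+Pe^s|-\theta\operatorname{Re}s\le\tfrac12\sigma^2(\operatorname{Re}s^2)_+-t|\operatorname{Re}s|(1-|s|/2)+O(|s|^3).$$

The right side is largest at $t=d$. The same bound holds for $\operatorname{Re}s\ge0$ and $\mathbb EP=\theta-t$.

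Set $s=dz/\sigma^2$. Along any sequence with $d\to0$ and $\eta/d^2\to\infty$, it follows that

$$\frac{\sigma^2}{d^2}\big(\varphi^\eta(e^s)-\theta\operatorname{Re}s\big)\le\psi(z)+o(1),$$

locally uniformly in $z$.

For any subharmonic functions $u_d\le\varphi^\eta$, put

$$U_d(z)=\frac{\sigma^2}{d^2}\big(u_d(e^s)-\theta\operatorname{Re}s\big).$$

These functions are subharmonic and locally uniformly bounded above. The upper semicontinuous regularization of $\limsup U_d$ is subharmonic or identically $-\infty$, and it is at most $\psi$. Lemma 4 gives $\limsup U_d(0)\le-\kappa$.

Thus $\liminf E_\eta/C\ge2\kappa$ along every such sequence. In particular, $\liminf E/C\ge2\kappa$. Moreover, for each $\delta>0$ there are $d_0,B$ such that $E_\eta\ge(2\kappa-\delta)C$ whenever $d\le d_0$ and $\eta\ge BC/2$. Otherwise we could form a sequence violating the bound just proved. Theorem 1 now gives part 3.

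*Part 2: upper bound on the exponent.* We join a local function from Lemma 4 to a global one.

By Eq. (13), there is a conformal coordinate $w=s+O(s^2)$ near $\zeta=e^s=1$ such that $k(\theta,s)=\sigma^2w^2/2$. Fix a small closed coordinate disc $\Delta=\{|w|\le w_0\}$, independent of $d$, and now put $z=\sigma^2w/d$.

In the definition of $\varphi_1$, take either $P=\alpha$ or $P\sim\mathrm{Bernoulli}(\alpha)$. Do the same with $\beta$ for $\varphi_0$. Eq. (13) gives, on $\Delta$,

$$\begin{aligned}\varphi(\zeta)-\theta\ln|\zeta|&\ge\tfrac12\sigma^2(\operatorname{Re}w^2)_+-d|\operatorname{Re}w|-K_1d|w|^2\\&=\frac{d^2}{\sigma^2}\big(\psi(z)-K_1|w||z|\big).\end{aligned}\tag{14}$$

Fix $\epsilon>0$, take $U$ and $\Omega$ from Lemma 4, and set

$$u_{\rm in}=\theta\ln|\zeta|+\frac{d^2}{\sigma^2}\big(U(z)-\epsilon\big).$$

Choose $t_0$ with $\Omega(t)\ge K_1w_0t$ for $t\ge t_0$. For $|z|\le t_0$ and small $d$, we have $K_1|w||z|\le K_1dt_0^2/\sigma^2\le\epsilon$. By Eq. (14), $u_{\rm in}\le\varphi$ throughout $\Delta$.

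Next put

$$u_{\rm out}=\max\{\theta\ln|\zeta|,\ \ln|1-\theta+\theta\zeta|\}-K_2d.$$

This function is subharmonic. The maximum is at most both $\varphi_0(\zeta;\theta)$ and $\varphi_1(\zeta;\theta)$. By part 3 of Lemma 2, a sufficiently large fixed $K_2$ therefore ensures $u_{\rm out}\le\varphi$ on $\mathbb C$.

On $\partial\Delta$, with $t=\sigma^2w_0/d$,

$$u_{\rm in}-u_{\rm out}\le d\big(K_2-w_0\Omega(t)/t\big)<0$$

for small $d$. Define $u=\max(u_{\rm in},u_{\rm out})$ in $\Delta$ and $u=u_{\rm out}$ outside. Then $u$ is subharmonic and $u\le\varphi$. Consequently,

$$E\le-u(1)\le\frac{d^2}{\sigma^2}\big((1+8\epsilon)\kappa+\epsilon\big).$$

Divide by $C$, let $d\to0$, and then let $\epsilon\to0$. ∎

### F. Proof of Theorem 3

*Upper bound.* The parameters $\alpha',\beta'$ differ from $\alpha,\beta$ by $O(1/n)$ and lie in $[\tau,1-\tau]$ for large $n$. By Lemma 2, their exponent is $E+O(1/n)$.

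Since $X_{ij}$ is independent of $S_i-X_{ij}$, the bias of $\hat T_j$ is at most the worst-case bias of $h'$. Its standard deviation is at most $\|h'\|_\infty/\sqrt m$. The proof of Theorem 1 thus gives $\mathbb E|\hat T_j-T_j|\le Ke^{-nE}$. The same bound holds for $\hat\pi_1$. It also holds for $\hat D_j$, because $m^{-1/2}\le(\tau/2)^n\le e^{-nE}$.

For a ratio $r=N/M\in[0,1]$, put $\xi=|\hat N-N|+|\hat M-M|$. The reported value $\hat r$ satisfies

$$M|\hat r-r|\le|\hat N-\hat r\hat M|+\xi\le|\hat N-r\hat M|+\xi\le2\xi.$$

Since $M\ge1/4$, the upper bound follows.

*Lower bound.* Use $t=\lfloor m/3\rfloor$ benign files with all probabilities 0, and $t$ malicious files with all probabilities 1. On each remaining file, let detector $j$ flag with probability $1/2$. Draw the label and the other probabilities from either prior of Lemma 3, for $n-1$ detectors with

$$\alpha''=\frac{\alpha n}{n-1},\qquad\beta''=\frac{\beta n-1}{n-1}.$$

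Eq. (1) holds, and both constructions give the same data law. By Lemma 2 and the proof of Theorem 1, the priors' malicious probabilities differ by at least $cn^{-5/2}e^{-nE}$.

For $m\ge6$ we have $t/m\ge1/4$. Thus $\pi_1\in[1/4,3/4]$ and $D_j=1/2$. The four metrics are

$$p_{+j}=\frac12-\frac{t}{2m(1-\pi_1)},\quad p_{-j}=\frac12-\frac{t}{2m\pi_1},\quad q_{+j}=\pi_1+\frac tm,\quad q_{-j}=1-\pi_1+\frac tm.$$

Each is monotone in $\pi_1$, with slope at least $1/8$ in absolute value. Couple the labels monotonically under the two priors. At least a third of the files are drawn from the priors, so the two expectations of each metric differ by at least $cn^{-5/2}e^{-nE}/24$. An estimator has the same law in both cases, so its error is at least half this difference in one of them. ∎

### G. Proofs of Proposition 1 and Theorem 4

*Upper bounds.* In the sequential model, for every $r>0$,

$$\mathbb E\prod_j\frac{r^{X_{ij}}}{1-p_{ij}+p_{ij}r}=1.$$

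For a malicious file and $r=r_1$ from Appendix E, the product of the denominators is at most $(1-\alpha+\alpha r_1)^n$. This follows from Eq. (1) and the arithmetic–geometric mean inequality. Markov's inequality gives $\Pr(Y_i=0)\le e^{-nC}$. For a benign file, use $r_2$. Averaging over files proves both upper bounds.

*Proposition 1, parts 2 and 3.* Every $[0,1]$-valued function $f$ satisfies

$$\mathbb E_{P_\alpha}(1-f)+\mathbb E_{P_\beta}f\ge\omega_n.$$

Applying this to all-malicious and all-benign populations proves the claim about averaged scores. Now draw independent uniform true labels, with observation laws $P_\alpha$ and $P_\beta$. Other files carry no information about $a_i$, so the same inequality proves the claim about labeling.

The two observation laws share a mixture component of weight $\omega_n$. With probability

$$1-(1-\omega_n)^m\ge\tfrac12\min(m\omega_n,1),$$

some file is drawn from that component. Reveal the first such file and all other true labels. Then $\pi_1$ is still uniform on two values $1/m$ apart, so the conditional error is at least $1/(2m)$. This proves part 3.

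*Theorem 4, lower bound.* Consider the following finite family. On a malicious file, one detector $j$ flags with conditional probability $\alpha+\delta I(A)$, where $A$ is any event determined by earlier labels. All others flag independently with probability $\alpha$. On a benign file, use $\beta-\delta I(A)$ and $\beta$ instead.

Let $h:\{0,1\}^n\to\mathbb R$ have bias at most $\xi$ on this family. Under $P_\alpha$, its martingale decomposition is

$$h-\mathbb Eh=\sum_j(X_j-\alpha)\,g_j(X_1,\ldots,X_{j-1}).$$

Modifying detector $j$ on $A$ changes $\mathbb Eh$ by $\delta\,\mathbb E[I(A)g_j]$. This change has absolute value at most $2\xi$. Taking $A=\{g_j>0\}$ and $A=\{g_j<0\}$ gives $\mathbb E|g_j|\le4\xi/\delta$.

Since $\mathbb E|X_j-\alpha|\le1/2$, we obtain

$$\mathbb E_{P_\alpha}|h-1|\le\xi(1+2n/\delta).$$

The same bound holds for $\mathbb E_{P_\beta}|h|$. The two left sides sum to at least $\omega_n$, because $|h-1|+|h|\ge1$. As $\delta\le1/2$, it follows that $\xi\ge\delta\omega_n/(5n)$. Lemma 3, applied on $\{0,1\}^n$, completes the proof. ∎
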